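# The Optimal Variational Gap of Hierarchical Gaussian VAEs under Unlimited Network Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical variational autoencoders (VAEs) encode data through a sequence of conditionally Gaussian latent layers. Their evidence lower bound is observed to improve with the number $T$ of stochastic layers, even when the number of parameters is held fixed. Existing theory does not say whether larger networks or more latent dimensions could replace this depth. We answer this question for bounded data and a Gaussian decoder of fixed variance, allowing arbitrary networks, priors and latent dimensions. We measure the gap between the best loss at depth $T$ and the rate–distortion optimum, for data whose optimal code is nontrivial. For an open and dense set of such data distributions, the gap is $\Theta(T^{-2})$. It is $\Theta(T^{-1})$ if the encoder covariances may not depend on the input. For every such distribution, the gap is positive at each finite depth, and with bottom-up inference it stays bounded away from zero. To our knowledge, these are the first matching bounds on the benefit of stochastic depth that hold regardless of network capacity.

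## 1 Introduction

A VAE fits a latent variable model by maximizing the evidence lower bound (ELBO) over a decoder and an approximate posterior, called the encoder (Kingma and Welling, 2014). The encoder is usually Gaussian. Strong VAEs stack many Gaussian layers and infer them top-down, so that each layer sees both the input and the layers already sampled (Sønderby et al., 2016; Vahdat and Kautz, 2020).

Why this helps is not well understood. Child (2021) found that the ELBO improves with stochastic depth at a fixed parameter count, and argued that depth matters independently of capacity. It is not enough to observe that posteriors are non-Gaussian. The decoder and prior are trained as well, and they can reshape the posterior to suit the encoder (Cremer et al., 2018). A lower bound must rule out all such adaptations, in latent spaces of every dimension.

One line of theory studies when a single layer is tight, either exactly (Shekhovtsov et al., 2022) or as the decoder noise vanishes (Dai and Wipf, 2019). Another studies infinitely many layers (Tzen and Raginsky, 2019) or the linear encoders of diffusion models (Kingma et al., 2021). Neither determines what the best model of depth $T$ can achieve. Table 1 gives a comparison, and Appendix A discusses further work.

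**Table 1.** Results on the tightness of the ELBO. Technical conditions are omitted.

| Work | Depth | Encoder | Conclusion |
|---|---|---|---|
| Dai and Wipf (2019) | 1 | Gaussian | Gap vanishes with the decoder noise |
| Shekhovtsov et al. (2022) | 1 | Exponential family | Form of the tight models |
| Tzen and Raginsky (2019) | $\infty$ | Controlled diffusion | Optimal drift is tight |
| Kingma et al. (2021) | $T$ | Linear Gaussian | More steps improve the bound |
| **This paper** | $T$ | Gaussian, bottom-up | Gap $\Theta(1)$ |
| **This paper** | $T$ | Top-down, input-independent covariance | Gap $\Theta(T^{-1})$ |
| **This paper** | $T$ | Top-down, any Gaussian | Gap $\Theta(T^{-2})$ |

We determine the optimal dependence on $T$. The lower bound (Theorem 1) allows full covariances, arbitrary priors and any number of latent dimensions per layer. Its assumptions hold generically (Proposition 1). The matching construction (Theorem 2) needs only one scalar latent per layer and a standard normal prior. Without those assumptions, we still show that no finite depth is tight and that bottom-up layers do not close the gap (Theorem 3).

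The exponent comes from a third-order obstruction. As the input varies, the exact posterior of a layer moves in a linear family of mixtures. A family of Gaussians can follow such a family to second order, but not to third order, whatever its dimension.

## 2 Problem Setting

**Setup.** The data distribution, or *source*, is a probability measure $\mu$ on the closed ball $\mathbb B\subset\mathbb R^d$ of radius $R$. It may be the empirical distribution of a dataset. The decoder is $\mathcal N(f(z),\sigma^2I)$ with $\sigma$ fixed. We rescale so that $\sigma=1$. This also covers $\beta$-VAEs with squared error, where $\beta$ multiplies $\sigma^2$.

The latent variable is $z=(z_1,\dots,z_T)$ with $z_t\in\mathbb R^{n_t}$, indexed in the order in which the encoder samples it. The encoder $Q_x$ is defined by
$$z_t\mid x,z_{<t}\ \sim\ \mathcal N\big(a_t(x,z_{<t}),\,\Sigma_t(x,z_{<t})\big),\qquad t=1,\dots,T. \tag{1}$$
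Here $f$, $a_t$ and $\Sigma_t\succ0$ are arbitrary measurable functions. We say that such an encoder has *order* $r=2$. It has order $r=1$ if no $\Sigma_t$ depends on $x$. The prior $P$ is any distribution of $z$. Up to an additive constant, the negative ELBO is
$$\mathcal L=\int\Big[\mathrm{KL}(Q_x\|P)+\tfrac12\,\mathbb E_{Q_x}|x-f(z)|^2\Big]\mu(dx).$$

**Variational gap.** For a probability measure $\nu$ on $\mathbb R^d$, put
$$\kappa(x,m)=e^{-|x-m|^2/2},\qquad \kappa_\nu(x)=\int\kappa(x,m)\,\nu(dm),\qquad J(\nu)=-\int\log\kappa_\nu\,d\mu .$$
If $\nu$ is the law of $f(z)$ under $P$, the exact posterior is $P_x(dz)=\kappa(x,f(z))P(dz)/\kappa_\nu(x)$, and
$$\mathcal L=J(\nu)+\int\mathrm{KL}(Q_x\|P_x)\,\mu(dx). \tag{2}$$
So the best loss with unrestricted encoders is $\mathcal L^*=\min_\nu J(\nu)$. This is the Lagrangian form of the rate–distortion function (Rose, 1994). We study
$$\Delta_r(T)=\inf\mathcal L-\mathcal L^*,$$
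where the infimum is over all latent dimensions, priors, decoders, and encoders of depth $T$ and order $r$. By Eq. (2), it counts both the error of the encoder and any likelihood given up to reduce that error.

A model that ignores its latents attains the loss $\frac12\operatorname{tr}\operatorname{Cov}(\mu)$. We call $\mu$ *non-collapsed* if $\mathcal L^*$ is smaller than this value. For all other sources the gap is zero.

**Optimal codes.** Projecting $m$ onto $\mathbb B$ can only increase $\kappa(x,m)$. Hence we may take $f$ to have values in $\mathbb B$, and by compactness $J$ has a minimizer $\nu^*$ on $\mathbb B$. We use the standard optimality condition (Lindsay, 1983): $\nu$ minimizes $J$ if and only if
$$D(m):=\int\frac{\kappa(x,m)}{\kappa_{\nu}(x)}\,\mu(dx)\le1\quad\text{for all }m\in\mathbb R^d. \tag{3}$$
In that case $D=1$ on the support of $\nu$. By strict convexity of $-\log$, all minimizers have the same $\kappa_\nu$ on $\operatorname{supp}\mu$, and hence the same $D$.

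**Notations.** We write $H^2(p,q)=1-\int\sqrt{pq}$, so that $H^2\le\frac12\mathrm{KL}$ and $\|p-q\|_1\le2\sqrt2\,H$. The positive constants $c$ and $C$ may change from line to line. They never depend on $T$ or on the latent dimensions.

## 3 VAEs with Top-Down Inference

We treat one layer in Section 3.1, give the lower bound in Section 3.2, and describe the matching construction in Section 3.3.

### 3.1 Third-Order Obstruction in One Layer

Call probability vectors $\pi_1,\dots,\pi_N\in\mathbb R^K$ *unisolvent* if no nonzero homogeneous cubic vanishes at all of them. Equivalently, a polynomial of degree at most three on the hyperplane $\sum_ju_j=1$ is determined by its values at these points.

**Lemma 1.** *Let $\pi_1,\dots,\pi_N$ be unisolvent and $r\in\{1,2\}$. Let $g_1,\dots,g_N$ be Gaussian densities on $\mathbb R^n$, with a common covariance if $r=1$. Suppose that some probability densities $\rho_1,\dots,\rho_K$ satisfy*
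$$\Big\|g_i-\sum_j\pi_{ij}\rho_j\Big\|_1\le\varepsilon\quad\text{for all }i.$$
*Then $H^2(g_i,g_1)\le C\varepsilon^{2/(r+1)}$ for all $i$. The constant depends only on $(\pi_i)$, and can be chosen uniformly in a neighborhood of $(\pi_i)$.*

The proof is in Appendix B. A log-ratio of Gaussian densities is quadratic in the latent variable. The logarithm of a mixture contains the cube of such a log-ratio, and unisolvence lets us isolate that cube. Ng et al. (2025) combine the quadratic form of Gaussian conditional log-densities with linear independence up to third order to identify latent causal graphs. Lemma 1 is a quantitative, dimension-free use of that combination.

### 3.2 Lower Bound

We need two assumptions. Both concern the source alone.

**Assumption 1** (Nondegenerate optimal code). *The set $\{D=1\}$ consists of $K\ge2$ points $m_1,\dots,m_K$, at each of which the Hessian of $D$ is negative definite. Moreover, $\nu^*=\sum_jw_j^*\delta_{m_j}$ with all $w_j^*>0$.*

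**Assumption 2** (Sufficient variability). *The functions $\kappa(\cdot,m_i)\kappa(\cdot,m_j)\kappa(\cdot,m_l)$, $1\le i\le j\le l\le K$, are linearly independent on $\operatorname{supp}\mu$.*

**Theorem 1** (Lower bound). *Under Assumptions 1 and 2, there is $c=c(\mu)>0$ such that*
$$\Delta_r(T)\ge c\,T^{-r}\qquad\text{for all }T\ge1\text{ and }r\in\{1,2\}.$$

The proof is in Appendix C. A nearly optimal decoder essentially outputs one of the points $m_j$. The conditional distribution of that output given the first $t$ layers is a martingale in the simplex, and it ends at a vertex. The variances $s_t$ of its steps must therefore add up to at least a constant. By Lemma 1, layer $t$ costs at least a constant times $s_t^{r+1}$. The cheapest allocation is $s_t\asymp1/T$, with total cost $T^{-r}$.

**Example 1** (Four data points). Let $c_1>1$ and $0<c_2<c_1$. The function $m\mapsto c_1\tanh(c_1m)+c_2\tanh(c_2m)-m$ is odd, has positive slope at zero, and is strictly concave on $(0,\infty)$. It therefore has a single positive zero $a$, where its slope is negative. Let $\mu$ give the four points $x=\pm c_1\pm c_2$ masses proportional to $\cosh(ax)$. For $\nu=\frac12(\delta_a+\delta_{-a})$,
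$$D(m)=e^{(a^2-m^2)/2}\,\frac{\cosh(c_1m)\cosh(c_2m)}{\cosh(c_1a)\cosh(c_2a)}.$$
The function above is $(\log D)'$. Hence Eq. (3) and Assumption 1 hold with $K=2$. Assumption 2 reduces to a nonzero Vandermonde determinant. Placing the points on an axis of $\mathbb R^d$ multiplies $D$ by $e^{-|m_\perp|^2/2}$ and preserves both assumptions.

**Discussion of assumptions.** Assumption 1 is the usual second-order condition for the optimal code. Assumption 2 holds whenever $\operatorname{supp}\mu$ has nonempty interior and the sums $m_i+m_j+m_l$ are distinct, because distinct exponentials are linearly independent on open sets. Together, the two assumptions describe the typical source, as we prove in Appendix D.

**Proposition 1** (Genericity). *In the weak topology, the sources satisfying Assumptions 1 and 2 form an open and dense subset of the non-collapsed sources on $\mathbb B$.*

### 3.3 Matching Construction

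**Theorem 2** (Upper bound). *For every source on $\mathbb B$, every $T\ge1$ and $r\in\{1,2\}$, there is a model of depth $T$ and order $r$ with*
$$\mathcal L-\mathcal L^*\le C(d,R)\,T^{-r}.$$
*It has one scalar latent per layer and the prior $\mathcal N(0,I_T)$.*

We start from a nearly optimal code $\nu_0$ and let each layer reweight it:
$$\nu_t(dm)=\big(1+\psi_t(m)\sin(\eta_tz_t)\big)\,\nu_{t-1}(dm). \tag{4}$$
Here $\eta_t\in(0,1]$ is a step size. The function $\psi_t$ is determined by $\nu_{t-1}$, has mean zero under it, and satisfies $|\psi_t|\le\frac12$. This is a linear-tilt localization in the sense of Chen and Eldan (2022). The decoder outputs the mean of $\nu_T$. With
$$\theta_t=\frac{\int\psi_t(m)\kappa(x,m)\,\nu_{t-1}(dm)}{\kappa_{\nu_{t-1}}(x)},$$
the encoder draws
$$z_t\sim\mathcal N(\theta_t\eta_t,\,1)\ \text{ if }r=1,\qquad z_t\sim\mathcal N(\theta_t\eta_t,\,1-\theta_t^2\eta_t^2)\ \text{ if }r=2. \tag{5}$$
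Appendix E specifies $\psi_t$ and $\eta_t$ and proves the theorem. Combining Theorems 1 and 2 with Proposition 1 and Example 1 gives our main conclusion.

**Corollary 1** (Optimal rates). *For an open and dense set of non-collapsed sources, $\Delta_2(T)=\Theta(T^{-2})$ and $\Delta_1(T)=\Theta(T^{-1})$. For every $d\ge1$ and $R>1$, the same rates hold for the worst case over all sources on $\mathbb B$.*

**Number of layers.** For these sources, a gap of $\varepsilon$ requires $\Theta(\varepsilon^{-1/2})$ layers with input-dependent variances, and $\Theta(\varepsilon^{-1})$ layers without them. Wider layers, full covariances and learned priors affect only the constants.

## 4 General Sources and Bottom-Up Inference

An encoder is *bottom-up* if it draws $z_1$ from a Gaussian given $x$, and draws the other layers from any kernel that depends on $x$ only through $z_1$. The next result needs neither assumption of Section 3.2. Its proof is in Appendix F.

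**Theorem 3** (No finite depth is tight). *Let $\mu$ be any non-collapsed source on $\mathbb B$.*

1. *There is $C=C(\mu)$ such that $\Delta_2(T)\ge e^{-CT}$ for all $T\ge1$.*
2. *Every model with a bottom-up encoder, of any depth, satisfies $\mathcal L-\mathcal L^*\ge\Delta_2(1)>0$.*

Thus bottom-up layers can do no more than a learned prior would, whereas top-down layers drive the gap to zero. Boundedness matters here, since one linear layer is tight for a Gaussian source.

## 5 Conclusion

For generic bounded data with a nontrivial optimal code, the optimal gap of a Gaussian hierarchical VAE decays quadratically in its stochastic depth. No increase in capacity changes this exponent, and attaining it requires input-dependent variances.

The results concern a fixed source and a fixed decoder variance. We make no claim about the best dependence of the constants on $d$ and $R$, or about training. For non-collapsed sources outside the generic set, we have shown only that $e^{-CT}\le\Delta_2(T)\le CT^{-2}$.

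# Appendices

## A Extended Discussion of Related Works

**Tightness of the ELBO.** Joint laws whose two conditionals lie in exponential families have a classical characterization (Arnold et al., 1999). Shekhovtsov et al. (2022) use this rigidity to describe tight VAEs. Zhao et al. (2017) show that if a Markov hierarchy is tight and fits the data, then its bottom layer already determines the data distribution. Premkumar and Lucioni (2026) propose diffusion encoders on the grounds that the optimal encoder is typically not Gaussian. These works do not bound the gap as a function of depth.

**Rate–distortion theory.** Alemi et al. (2018) analyze VAEs in the rate–distortion plane, and Yang and Mandt (2022) use hierarchical VAEs to compute upper bounds on rate–distortion functions. Corollary 1 gives the order of the unavoidable slack in such bounds when the layers are Gaussian. Rose (1994) studies the discreteness of optimal codes for squared error.

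**Diffusion samplers.** Standard samplers have Kullback–Leibler error of order $T^{-1}$ up to logarithms (Benton et al., 2024), and higher-order corrections improve the rate (Li et al., 2024). These are upper bounds for a prescribed noising process. Theorem 1 concerns the variational objective and applies to all learned encoders of the form (1).

## B Proof of Lemma 1

Let $\mathcal P_l$ be the polynomials of degree at most $l$ in a Gaussian vector. Gaussian hypercontractivity (Janson, 1997, Chapter 5) gives, in every dimension,
$$\|U\|_p\le(p-1)^{l/2}\|U\|_2\quad(p\ge2),\qquad \|U\|_2\le C_l\|U\|_1\qquad\text{for }U\in\mathcal P_l. \tag{6}$$
Expanding the exponential shows that $\mathbb Ee^{|U|}\le2$ whenever $U\in\mathcal P_2$ and $\|U\|_2\le c$.

### B.1 Powers of Gaussian Polynomials

**Lemma 2.** *If $r\in\{1,2\}$, $U,V\in\mathcal P_r$ and $\mathbb EU=0$, then $\|U^{r+1}-V\|_1\ge c\|U\|_2^{r+1}$, where $c$ is absolute.*

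*Proof.* By Eq. (6), it suffices to bound the $L^2$ norm. Normalize $\|U\|_2=1$. If $r=1$, the Hermite component of $U^2$ of degree two has norm $\sqrt2$, which proves the claim.

If $r=2$, choose standard Gaussian coordinates in which $U=U'+U''$, with $U'$ linear and $U''=\sum_i\lambda_i(z_i^2-1)$. The Hermite component of $U^3$ of degree six has squared norm
$$\sum_{|\alpha|=3}\binom3\alpha^2\lambda^{2\alpha}\,(2\alpha)!\ \ge\ 8\Big(\sum_i\lambda_i^2\Big)^3=\|U''\|_2^6 .$$
The component of $(U')^3$ of degree three has norm $\sqrt6\|U'\|_2^3$. By Hölder's inequality and Eq. (6), $\|U^3-(U')^3\|_2\le C\|U''\|_2$. Hence
$$\|U^3-V\|_2\ge\max\big\{\|U''\|_2^3,\ \sqrt6\|U'\|_2^3-C\|U''\|_2\big\}.$$
This is bounded below because $\|U'\|_2^2+\|U''\|_2^2=1$. ∎

### B.2 Completion of the Proof

Let $U_i=\log(g_i/g_1)\in\mathcal P_r$, and take expectations and norms of these functions under $g_1$. Put $\eta=\max_i\|U_i\|_2$ and $M=\max_i|U_i|$. Let $\eta_0$ be a small constant, fixed below.

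**Case 1: $\eta\le\eta_0$.** Eq. (6) and the Cauchy–Schwarz inequality give $\mathbb E[M^le^{3M}]\le C\eta^l$ for $l\le4$. Since $\mathbb Ee^{U_i}=1$, it follows that $|\mathbb EU_i|\le C\eta^2$.

The vectors $\pi_k$ span $\mathbb R^K$. The pseudoinverse therefore gives linear functionals $\ell_k$ with
$$u=\sum_k\ell_k(u)\,\pi_k,\qquad\text{and hence}\qquad\sum_k\ell_k(u)=\sum_ju_j. \tag{7}$$
Define the random linear function $G(u)=\sum_k\ell_k(u)(e^{U_k}-1)$, and let $E=\max_i|e^{U_i}-1-G(\pi_i)|$. The mixtures $\sum_j\pi_{ij}\rho_j$ satisfy the same linear relations as the $\pi_i$. Thus
$$\mathbb E\,|e^{U_i}-1-G(\pi_i)|=\int\Big|g_i-\sum_k\ell_k(\pi_i)g_k\Big|\le C\varepsilon .$$
Consequently $W=E+M^{r+2}e^{3M}$ satisfies $\mathbb EW\le C(\varepsilon+\eta^{r+2})$.

Let $F(u)=\sum_{l=1}^{r+1}(-1)^{l-1}G(u)^l/l$, the Taylor polynomial of $\log(1+G(u))$. Pointwise,
$$|U_k-F(\pi_k)|\le CW,\qquad\big|(G(\pi_i)-G(\pi_1))^{r+1}-U_i^{r+1}\big|\le CW. \tag{8}$$
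To see this, first suppose $M\le1$. All quantities are then bounded, so replacing each $G(\pi_k)$ by $e^{U_k}-1$ costs $O(E)$. What remains is $O(M^{r+2})$ by Taylor's theorem, since $U_1=0$. If $M>1$, every term is $O(e^{3M})$.

On the hyperplane $\sum_ju_j=1$, the polynomial $F$ has degree at most $r+1\le3$. Its derivative of order $r+1$ in the direction $\pi_i-\pi_1$ is
$$(-1)^r\,r!\,(G(\pi_i)-G(\pi_1))^{r+1}.$$
By unisolvence, this derivative equals $\sum_kb_{ik}F(\pi_k)$, with coefficients that depend only on $r$ and $(\pi_k)$. Set $V_i=\frac{(-1)^r}{r!}\sum_kb_{ik}U_k\in\mathcal P_r$. Eq. (8) gives
$$\|U_i^{r+1}-V_i\|_1\le C(\varepsilon+\eta^{r+2}).$$

Choose $i$ with $\|U_i\|_2=\eta$. Centering $U_i$ changes the left side by $O(\eta^{r+2})$ and leaves $U_i$ with norm at least $\eta/2$. Lemma 2 now yields $\eta^{r+1}\le C(\varepsilon+\eta^{r+2})$. For $\eta_0$ small enough, we obtain
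$$\eta^{r+1}\le C\varepsilon. \tag{9}$$
Finally, $H^2(g_i,g_1)\le\mathrm{KL}(g_1\|g_i)=|\mathbb EU_i|\le C\eta^2$, which proves the claim in this case.

**Case 2: $\eta>\eta_0$.** Convolve every $g_i$ and $\rho_j$ with $\mathcal N(0,sI)$. The hypotheses continue to hold with the same $\varepsilon$. The resulting value of $\eta$ is continuous in $s$ and tends to zero as $s\to\infty$, so it equals $\eta_0$ for some $s$. Eq. (9) then gives $\varepsilon\ge c$, and the claim follows from $H^2\le1$.

All constants depend only on $N$ and on bounds for $\ell_k$ and $b_{ik}$. These bounds are locally uniform in $(\pi_k)$. ∎

## C Proof of Theorem 1

### C.1 A Chain Rule

The following is a standard Hellinger-process argument (Jacod and Shiryaev, 2003).

**Lemma 3.** *Let $P'$ and $Q'$ be laws of $z$ with positive densities. Let $\gamma_t$ be the squared Hellinger distance between their conditional laws of $z_t$ given $z_{<t}$. Then*
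$$\mathbb E_{P'}\min\Big\{1,\sum_t\gamma_t\Big\}\le10\,H^2(P',Q').$$

*Proof.* Let $\Lambda=dQ'/dP'$. Conditioning one layer at a time gives $\mathbb E_{P'}\big[\sqrt\Lambda\,/\prod_t(1-\gamma_t)\big]=1$. Since $1/\prod_t(1-\gamma_t)\ge1+\sum_t\gamma_t$,
$$\mathbb E_{P'}\Big[\sqrt\Lambda\sum_t\gamma_t\Big]\le1-\mathbb E_{P'}\sqrt\Lambda=H^2 .$$
The event $\sqrt\Lambda\ge\frac12$ therefore contributes at most $2H^2$. Its complement has probability at most $4\,\mathbb E_{P'}(1-\sqrt\Lambda)^2=8H^2$. ∎

### C.2 Completion of the Proof

Constants here depend only on $\mu$. Consider a model with $\mathcal L-\mathcal L^*\le\Delta$, where $\Delta>0$. We may assume that $\Delta$ is below a small constant, since otherwise there is nothing to prove.

**Step 1: Rounding the decoder.** Project $f$ onto $\mathbb B$, and replace the prior by $P=\int Q_x\,\mu(dx)$. Neither change increases the loss, and $P$ now has a positive density.

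Let $\mu(\cdot\mid z)$ be the conditional law of $x$ under $\mu(dx)Q_x(dz)$. For $m\in\mathbb B$, define the probability measure
$$\mu_m(dx)=\frac{\kappa(x,m)}{\kappa_{\nu^*}(x)D(m)}\,\mu(dx).$$
The averaged KL term of $\mathcal L$ is now the mutual information of $x$ and $z$. Substituting the definitions gives
$$\mathcal L-\mathcal L^*=\mathbb E_P\Big[\mathrm{KL}\big(\mu(\cdot\mid z)\,\big\|\,\mu_{f(z)}\big)-\log D(f(z))\Big]. \tag{10}$$

For $m,m'\in\mathbb B$ we have $|\log(d\mu_m/d\mu_{m'})|\le C|m-m'|$. Bounding KL by $\chi^2$ gives $\mathrm{KL}(\mu_m\|\mu_{m'})\le C|m-m'|^2$. By Pinsker's inequality, every probability measure $\alpha$ then satisfies
$$\begin{aligned}\mathrm{KL}(\alpha\|\mu_{m'})&\le\mathrm{KL}(\alpha\|\mu_m)+C|m-m'|\,\|\alpha-\mu_m\|_1+C|m-m'|^2\\&\le2\,\mathrm{KL}(\alpha\|\mu_m)+C|m-m'|^2 .\end{aligned}$$
Assumption 1 gives $-\log D(m)\ge c\min_j|m-m_j|^2$ on $\mathbb B$. By Eq. (10), rounding $f(z)$ to a nearest $m_j$ therefore gives a model with $\mathcal L-\mathcal L^*\le C\Delta$. We work with this model and write $f(z)=m_{Y(z)}$.

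Let $w_t$ be the vector of probabilities $P(Y=j\mid z_{\le t})$. It is a martingale under $P$, and $w_T$ is a vertex of the simplex. By Eq. (2),
$$\int\mathrm{KL}(Q_x\|P_x)\,\mu(dx)\le C\Delta,\qquad J\Big(\sum_jw_{0,j}\delta_{m_j}\Big)\le\mathcal L^*+C\Delta. \tag{11}$$

**Step 2: Choosing test inputs.** For a positive probability vector $w$, let $\pi(x,w)$ be the probability vector proportional to $(w_j\kappa(x,m_j))_j$. By Assumption 2, there are $x_1^\circ,\dots,x_N^\circ\in\operatorname{supp}\mu$ for which the vectors $\pi(x_i^\circ,w^*)$ are unisolvent.

Choose $\xi>0$ with $2\xi<\min_jw_j^*$. Take it so small that Lemma 1 and Eq. (7) apply to the vectors $\pi(x_i,w)$, with uniform constants, whenever $|x_i-x_i^\circ|\le\xi$ and $|w-w^*|\le2\xi$.

Each of the balls around $x_i^\circ$ has positive $\mu$-measure. By Eq. (11), it contains a point $x_i\in\mathbb B$ with $\mathrm{KL}(Q_{x_i}\|P_{x_i})\le C\Delta$.

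Assumption 2 also implies that the functions $\kappa(\cdot,m_j)$ are linearly independent on $\operatorname{supp}\mu$. So $w^*$ is the only optimal weight vector. By Eq. (11) and compactness, $|w_0-w^*|\le\xi$ once $\Delta$ is small enough.

Let $\tau$ be the first $t$ with $|w_t-w_0|>\xi$. Since $w_T$ is a vertex, $\tau\le T$.

**Step 3: The cost of one layer.** Condition on $z_{<t}$, on the event $t\le\tau$. Write $w=w_{t-1}$ and $\pi_i=\pi(x_i,w)$. Let $\rho_j$ be the conditional density of $z_t$ under $P$ given also $Y=j$, and put $\bar\rho=\sum_jw_j\rho_j$.

By Bayes' rule, the conditional density of $z_t$ under $P_{x_i}$ is $h_i=\sum_j\pi_{ij}\rho_j$. Under $Q_{x_i}$ it is a Gaussian $g_i$. For every $t$, let $\delta_t\le N$ be the sum over $i$ of the squared Hellinger distances between these two conditional laws. Lemma 1 with $\varepsilon=C\sqrt{\delta_t}$, followed by the triangle inequality, gives
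$$H^2(h_i,h_1)\le C\delta_t^{1/(r+1)}.$$

Let $e_j$ be the $j$-th coordinate vector. Eq. (7) gives $\rho_j-\bar\rho=\sum_i\ell_i(e_j-w)(h_i-h_1)$. Moreover $w_{t,j}=w_j\rho_j(z_t)/\bar\rho(z_t)$, and $h_i\le C\bar\rho$ because the entries of $w$ are bounded below. Therefore
$$s_t:=\mathbb E_P\big[|w_t-w_{t-1}|^2\mid z_{<t}\big]\le C\sum_i\int\frac{(h_i-h_1)^2}{\bar\rho}\le C\sum_iH^2(h_i,h_1)\le C\delta_t^{1/(r+1)}. \tag{12}$$

**Step 4: Summing over layers.** Since $e^{-2R^2}\le\kappa\le1$ on $\mathbb B\times\mathbb B$, we have $P\le CP_{x_i}$. Applying Lemma 3 to each pair $(P_{x_i},Q_{x_i})$ gives
$$\mathbb E_P\min\Big\{1,\sum_t\delta_t\Big\}\le C\Delta .$$
By Markov's inequality, $\sum_t\delta_t\le C\Delta$ on an event $\mathcal E$ with $P(\mathcal E)\ge\frac12$. On $\mathcal E$, Eq. (12) and Hölder's inequality give
$$\sum_{t\le\tau}s_t\le b:=C\,(T^r\Delta)^{1/(r+1)}.$$

Now consider
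$$S=\sum_t\mathbf 1\{t\le\tau,\ s_1+\dots+s_t\le b\}\,(w_t-w_{t-1}).$$
The indicators are predictable, so $\mathbb E_P|S|^2\le b$. On $\mathcal E$ we have $S=w_\tau-w_0$, and so $|S|>\xi$. Hence $b\ge\xi^2/2$, which means $\Delta\ge cT^{-r}$. ∎

## D Proof of Proposition 1

The functional $J$ is jointly continuous in $\mu$ and $\nu$, which range over a compact space. Hence $\mathcal L^*$ is continuous in $\mu$, and the non-collapsed sources form an open set.

**Openness.** Let $\mu$ satisfy both assumptions. Any optimal code is supported on $\{m_1,\dots,m_K\}$. Its weights are determined, because the $\kappa(\cdot,m_j)$ are linearly independent on $\operatorname{supp}\mu$. So $\nu^*$ is unique. It is not a point mass, so $\mu$ is non-collapsed.

Let $\mu_n\to\mu$, with optimal codes $\nu_n$ and functions $D_n$ as in Eq. (3). By uniqueness, $\nu_n\to\nu^*$. Thus $D_n\to D$ uniformly on $\mathbb R^d$, together with the first two derivatives.

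For large $n$, the Hessian of $D_n$ is negative definite on a fixed small ball around each $m_j$, and $D_n<1$ outside these balls. Since $D_n\le1$, each ball contains at most one point with $D_n=1$. It contains at least one, of positive weight, because $\nu_n$ gives the ball positive mass. This proves Assumption 1 for $\mu_n$, and the atoms converge to the $m_j$. Assumption 2 says that a Gram matrix in $L^2(\mu)$ is nonsingular, so it also holds for large $n$.

**Density.** Let $\mu$ be non-collapsed. After mixing in a small multiple of the uniform distribution, we may assume that $\alpha=\mu/\kappa_{\nu^*}$ dominates a positive multiple of Lebesgue measure on $\mathbb B$. For a signed measure $\beta$, write $D_\beta(m)=\int\kappa(x,m)\beta(dx)$, so that $D=D_\alpha$.

We use the following consequence of Eq. (3). Suppose $\alpha'\ge0$, $D_{\alpha'}\le1$, and $\nu'$ is a probability measure on $\{D_{\alpha'}=1\}$. Then $\kappa_{\nu'}\alpha'$ is a probability measure, and $\nu'$ is optimal for it.

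Fix a nonzero smooth function $\omega\ge0$ supported in the interior of $\mathbb B$, and let
$$\Psi(m)=e^{-|m|^2/2}\int e^{\langle x,m\rangle}\omega(x)\,dx>0.$$
For a polynomial $p$, let $\beta_p$ have the bounded density $e^{|x|^2/2}\,p(-\nabla)\omega(x)$. Integration by parts gives $D_{\beta_p}=p\Psi$. If $p$ has bounded degree and small coefficients, then $\alpha+\beta_p$ still dominates a positive multiple of Lebesgue measure on $\mathbb B$. We now make three small changes.

1. Approximate $\nu^*$ weakly by $\sum_{j\le K}w_j\delta_{m_j}$, with distinct points $m_j\in\operatorname{supp}\nu^*$ and positive weights.
2. Add $\beta_p$ to $\alpha$, where $p(m)=-s\prod_j|m-m_j|^2$ and $s>0$ is small. The new function $D$ is at most one, equals one exactly at the $m_j$, and has negative definite Hessians there.
3. Choose points $m_j'$ near $m_j$ whose triple sums are distinct. By Hermite interpolation, add a further $\beta_p$, of bounded degree, so that the new $D$ has value one and gradient zero at each $m_j'$. The coefficients of $p$ can be taken to tend to zero as $m_j'\to m_j$. The change in $D$ is then small in $C^2(\mathbb R^d)$, so the $m_j'$ are its only global maximizers and are nondegenerate.

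Let $\alpha'$ be the resulting measure and $\nu'=\sum_jw_j\delta_{m_j'}$. The source $\kappa_{\nu'}\alpha'$ can be made arbitrarily close to $\mu$. It is then non-collapsed, so $K\ge2$ and Assumption 1 holds. Its support is $\mathbb B$ and the triple sums are distinct, so Assumption 2 holds too. ∎

## E Proof of Theorem 2

Constants here depend only on $d$ and $R$. Take a finitely supported $\nu_0$ on $\mathbb B$ with $J(\nu_0)\le\mathcal L^*+T^{-2}$. Let $P=\mathcal N(0,I_T)$ and $v_t=\operatorname{tr}\operatorname{Cov}(\nu_t)$.

### E.1 Contraction of the Code

**Lemma 4.** *With $\gamma=1/(3072\,d^2)$, one can choose $\psi_t$ so that*
$$\mathbb E_P[\sqrt{v_t}\mid z_{<t}]\le(1-\gamma\eta_t^2)\sqrt{v_{t-1}}.$$

*Proof.* Write $\nu=\nu_{t-1}$ and $v=v_{t-1}$, and let $y$ be $m$ minus the mean of $\nu$. If $v=0$, take $\psi_t=0$. Otherwise take $\psi_t=\frac12(\mathbf 1_E-\nu(E))$ for a set $E$ chosen below. Put
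$$A=\int\psi_t|y|^2\,d\nu,\qquad B=\int\psi_t\,y\,d\nu,\qquad s=\sin(\eta_tz_t).$$
Then $v_t=v+sA-s^2|B|^2$ and $|sA|\le v/2$. For $|u|\le\frac12$ we have $\sqrt{1+u}\le1+u/2-u^2/16$. Together with concavity of the square root, this gives
$$\sqrt{v_t}\le\sqrt v\,\Big(1+\frac{sA}{2v}-\frac{s^2A^2}{16v^2}-\frac{s^2|B|^2}{3v}\Big).$$
We also have $\mathbb Es=0$ and $\mathbb Es^2=(1-e^{-2\eta_t^2})/2\ge\eta_t^2/3$. It remains to make $A$ or $B$ large.

If the set $\{|y|^2>4v\}$ carries at least half of $\int|y|^2d\nu$, take it as $E$. Its measure is at most $\frac14$, so $A\ge v/8$.

Otherwise $\int|y|\,d\nu\ge\sqrt v/4$. Let $i$ be the first coordinate with $\int|y_i|\,d\nu\ge\sqrt v/(4d)$, and take $E=\{y_i>0\}$. Then $B_i=\frac14\int|y_i|\,d\nu\ge\sqrt v/(16d)$.

Both cases give the claim, and the choice is measurable in the weights of $\nu$. ∎

### E.2 Error of One Layer

**Lemma 5.** *Let $\varphi$ be the standard normal density, $|\theta|\le\frac12$ and $0<\eta\le1$. Let $q$ be the Gaussian of order $r$ in Eq. (5), and let $h(z)=\varphi(z)(1+\theta\sin\eta z)$. Then $\chi^2(q\|h)\le C\theta^2\eta^{2r+2}$.*

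*Proof.* Put $a=\theta\eta$, and take norms in $L^2(\varphi)$. Since $h\ge\varphi/2$,
$$\chi^2(q\|h)\le4\,\|q/\varphi-1-az\|^2+4\,\|az-\theta\sin\eta z\|^2 .$$
The second term is at most $C\theta^2\eta^6$. Since $q$ has mean $a$, the first squared norm equals $\int q^2/\varphi-1-a^2$. Direct integration gives
$$\int\frac{q^2}\varphi=\begin{cases}e^{a^2}=1+a^2+O(a^4),&r=1,\\[2pt](1-a^4)^{-1/2}\,e^{a^2/(1+a^2)}=1+a^2+O(a^6),&r=2.\end{cases}$$
The claim follows from $a^{2r+2}\le\theta^2\eta^{2r+2}$. ∎

### E.3 Completion of the Proof

Set $b=8/\gamma$ and $\eta_t^2=b/(b+T-t)$. Then $\sum_t\eta_t^4\le C$ and $\sum_{s\le t}\eta_s^2\ge b\log\frac{b+T}{b+T-t}$. Lemma 4 gives
$$\mathbb E_P\sqrt{v_t}\le R\,\Big(\frac{b+T-t}{b+T}\Big)^8 .$$

Define $\tilde P_x(dz)=\kappa_{\nu_T}(x)P(dz)/\kappa_{\nu_0}(x)$. By Eq. (4), its conditional densities are $\varphi(z_t)(1+\theta_t\sin\eta_tz_t)$. Also $\tilde P_x\le CP$.

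By Lemma 5, the second moment of $dQ_x/d\tilde P_x$ under $\tilde P_x$ is at most $\prod_t(1+C\eta_t^4)\le C$. Since $v_t\le R^2$, the Cauchy–Schwarz inequality yields
$$\mathbb E_{Q_x}v_t\le C\big(\mathbb E_P\sqrt{v_t}\big)^{1/2}\le C\Big(\frac{b+T-t}{b+T}\Big)^4. \tag{13}$$

The loss can be written as
$$\mathcal L=J(\nu_0)+\int\Big[\mathrm{KL}(Q_x\|\tilde P_x)+\mathbb E_{Q_x}\log\frac{\kappa_{\nu_T}(x)}{\kappa(x,f(z))}\Big]\mu(dx).$$
Since $f(z)$ is the mean of $\nu_T$, Taylor's theorem bounds the logarithm by $Cv_T$. By Eq. (13), its expectation is at most $CT^{-4}$.

Next, $\theta_t^2\le Cv_{t-1}$, because $\psi_t$ has mean zero and $\kappa$ is Lipschitz and bounded below on $\mathbb B\times\mathbb B$. The chain rule, the inequality $\mathrm{KL}\le\chi^2$, Lemma 5 and Eq. (13) give
$$\mathrm{KL}(Q_x\|\tilde P_x)\le C\sum_{t=1}^T\eta_t^{2r+2}\,\mathbb E_{Q_x}v_{t-1}\le\frac C{(b+T)^4}\sum_{j=0}^{T-1}(b+j)^{3-r}\le CT^{-r}.$$
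Adding these bounds proves the theorem. ∎

## F Proof of Theorem 3

**Statement 1.** We first record a tail bound. If $U\in\mathcal P_2$ has variance $\eta^2>0$, then for all $B>0$,
$$\Pr(|U|>B)\ge c\,e^{-4B^2/\eta^2}, \tag{14}$$
where $c$ is absolute. To prove it, write $U(z)=z^\top Az+b^\top z+\text{const}$, with $z$ standard Gaussian and $A$ symmetric. For an independent copy $z'$,
$$U(z)-U(z')=\langle z-z',\,A(z+z')+b\rangle .$$
Given $z+z'$, this is a centered Gaussian with variance $2|A(z+z')+b|^2$. That variance has mean $2\eta^2$. By Eq. (6) and the Paley–Zygmund inequality, it exceeds $\eta^2$ with probability at least $c$. Eq. (14) follows because $\Pr(|U(z)-U(z')|>2B)\le2\Pr(|U|>B)$.

Now take a model with $\mathcal L-\mathcal L^*\le\Delta$, where $\Delta>0$ is below a small constant, and with $f$ valued in $\mathbb B$. Its mean distortion is at most $\mathcal L^*+\Delta$. If $z$ is instead encoded from an independent input, the mean distortion is at least $\frac12\operatorname{tr}\operatorname{Cov}(\mu)$. Distortion is bounded and $\mu$ is non-collapsed, so
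$$\iint\mathrm{TV}(Q_x,Q_{x'})\,\mu(dx)\,\mu(dx')\ge c.$$
By Eq. (2) and Markov's inequality, we can choose $x,x'$ such that $Q=Q_x$ and $Q'=Q_{x'}$ satisfy $\mathrm{TV}(Q,Q')\ge c_0(\mu)>0$, and each is within $C\Delta$ of its exact posterior in KL.

The exact posteriors have likelihood ratios at most $\Gamma=e^{4R^2}$. By Pinsker's inequality, with $\delta=C\sqrt\Delta$, every event $E$ satisfies
$$Q'(E)\le\Gamma Q(E)+\delta,\qquad Q(E)\le\Gamma Q'(E)+\delta .$$
Let $\Lambda_t$ be the likelihood ratio of $Q'$ to $Q$ on $z_{\le t}$. These inequalities give $Q(\Lambda_t>2\Gamma)\le\delta$ and $Q(\Lambda_t<1/(2\Gamma))\le2\delta$. So $U_t=\log(\Lambda_t/\Lambda_{t-1})$ satisfies
$$Q\big(|U_t|>2\log(2\Gamma)\big)\le6\delta.$$

Given $z_{<t}$, the variable $U_t$ is a quadratic polynomial of a Gaussian vector. Let $\eta_t^2$ be its conditional variance under $Q$. Fix a small constant $a>0$, and let $\tau$ be the first $t$ with $\eta_t^2>a/T$, or $T+1$ if there is none. Eq. (14) and a union bound give
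$$Q(\tau\le T)\le CT\delta\,e^{CT/a}.$$

For $t<\tau$, the conditional KL divergence of layer $t$ is $-\mathbb EU_t=\log\mathbb Ee^{U_t-\mathbb EU_t}$. By Eq. (6), this is at most $C\eta_t^2$. Since $\tau-1$ is a stopping time, the laws of $z_{<\tau}$ under $Q$ and $Q'$ have KL divergence at most $Ca$. Therefore
$$c_0\le\mathrm{TV}(Q,Q')\le\sqrt{Ca}+CT\delta\,e^{CT/a}.$$
Choosing $a$ with $\sqrt{Ca}\le c_0/2$ gives $\Delta\ge e^{-CT}$, for a larger $C=C(\mu)$.

**Statement 2.** Take a model with a bottom-up encoder, with $f$ valued in $\mathbb B$. Replace the encoder and the prior by their marginals on $z_1$. By data processing, this does not increase the KL term. Replace the decoder by $\mathbb E_{Q_x}[f(z)\mid z_1]$, which does not depend on $x$. By Jensen's inequality, this does not increase the distortion. The result is a model of depth one, so $\mathcal L-\mathcal L^*\ge\Delta_2(1)$. This is positive by Statement 1. ∎
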